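# Edge-exchangeable graphs and their local limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge exchangeability and Kallenberg exchangeability are the two main symmetries used to build sparse, projective network models. Both have representation theorems, but these do not say what the resulting graphs can look like around a typical vertex. We answer this question for both symmetries, with no regularity assumption on the model. A random rooted graph, possibly with vertices of infinite degree, is the local limit of an edge-exchangeable graph sequence if and only if it is a local limit of finite graphs and its law is preserved by bond percolation, given that the root is not isolated. The same statement with site percolation characterizes the Kallenberg-exchangeable limits. The simple edge-exchangeable limits are exactly the Kallenberg-exchangeable limits that are trees. For graph frequency models, we also show that local convergence forces a power law for the number of vertices, and we find the largest possible growth exponent of every connected subgraph count. In particular, if $n$ steps produce $|V_n|=n^{\alpha+o(1)}$ vertices with $0<\alpha<1$, then the binary graph has at most $|V_n|^{2/(1+\alpha)+o(1)}$ edges, and this is sharp.

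## 1. Introduction

A symmetry assumption restricts the data that a model can describe. For vertex-exchangeable graphs the restriction is well understood: the Aldous–Hoover theorem identifies their limits as graphons, and so rules out sparsity. Two other symmetries avoid this conclusion. Caron and Fox (2017) used exchangeability of point processes in the sense of Kallenberg. Cai, Campbell and Broderick (2016) and Crane and Dempsey (2018) used *edge exchangeability*, under which the order of arrival of the edges carries no information.

Cai et al. showed that a class of edge-exchangeable *graph frequency models* is sparse. They closed by asking for the full range of sparse edge-exchangeable sequences, and for the power laws that frequency models can have. Later work has supplied representation theorems and a varied stock of examples. However, a representation theorem lists the models and not their behaviors. It does not tell us whether any edge-exchangeable model can reproduce a given pattern of degrees, repeated edges and short cycles.

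The standard description of such patterns in a sparse graph is its *local limit*, the limiting law of the neighborhood of a uniformly chosen vertex (Benjamini and Schramm, 2001). In this work we determine all local limits of edge-exchangeable and of Kallenberg-exchangeable graphs. In each case there is a natural necessary condition. An earlier graph in the sequence is distributed as a random subsample of a later one, so the limit must be preserved by subsampling. Our main result is that there is no other obstruction. Suppose that some finite graphs, which need not be nested or random, converge to a law preserved by subsampling. Then a single projective, exchangeable model converges almost surely to that law.

We define local limits and stability under subsampling in Section 2, and state the characterizations in Section 3. Section 4 discusses earlier work and compares the two symmetries. Section 5 turns to growth rates in graph frequency models, and Section 6 gives examples. All proofs are in the appendix.

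## 2. Local limits of graphs: with and without hubs

Throughout, a *graph* is a countable loopless multigraph together with a partition of its edges into *steps*. This is the step-augmented graph of Cai et al. with the order of the steps forgotten. The *degree* $d(v)$ is the number of steps that contain an edge at $v$. If every step is one edge, we say that the graph has *single-edge steps*, and $d(v)$ is then the usual degree. A *simple* graph has single-edge steps and no parallel edges.

### 2.1. Views and local convergence

In many exchangeable models, a typical vertex is adjacent to vertices whose degrees diverge. We therefore allow a limit graph to have marked vertices called *hubs*, whose degree is $\infty$ by convention. Every other vertex has finitely many edges. A *finite graph* has no hubs and no isolated vertices.

**Definition 2.1.** Let $(G,o)$ be a rooted graph and let $k\ge1$. A vertex is *explored* if it is joined to $o$ by a path of length less than $k$ whose vertices, including both ends, all have degree at most $k$. The *$k$-view* of $(G,o)$ consists of the root and all edges at explored vertices, with their endpoints, their partition into steps, and a record of which vertices are explored.

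Views are taken up to isomorphism, so there are countably many. The view of an isolated root is *trivial*. All other views are nontrivial, including the lone unexplored root that is seen when $d(o)>k$.

We identify rooted graphs that have the same views. This amounts to keeping only the root and the edges at those non-hubs that are joined to the root by hub-free paths. For a rooted graph, words such as "simple" and "tree" refer to this part.

For a law $P$ on rooted graphs and a view $\omega$, let $P(\omega)$ be the probability of $\omega$. For a finite graph $H$, let $N_\omega(H)$ be the number of vertices with view $\omega$, and let $U(H)$ be the law of $H$ with a uniform root.

**Definition 2.2.** We write $P_n\to P$ if $P_n(\omega)\to P(\omega)$ for every view $\omega$. If $U(H_n)\to P$, then $P$ is the *local limit* of $(H_n)_n$. A law is *sofic* if it is the local limit of some sequence of finite graphs.

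When $P$ has no hubs, this is Benjamini–Schramm convergence.

### 2.2. Thinning and stability

Let $p\in(0,1]$. *Bond thinning* $T_p$ keeps each step independently with probability $p$. For single-edge steps it is bond percolation. *Site thinning* $S_p$, which we apply only to simple graphs, keeps each vertex other than the root independently with probability $p$. In both cases, hubs remain hubs.

**Definition 2.3.** A law $P$ whose root is almost surely not isolated is *bond stable* with *index* $\alpha\in[0,1]$ if
$$
T_pP(\omega)=p^\alpha P(\omega)\qquad\text{for all }p\in(0,1]\text{ and all nontrivial views }\omega .
$$
A law on simple graphs is *site stable* if the same holds with $S_p$ in place of $T_p$.

In words, thinning isolates the root with probability $1-p^\alpha$ and otherwise leaves the law unchanged. In particular, the root degree $D$ satisfies $\mathbb E z^D=1-(1-z)^\alpha$ for $z\in[0,1)$. For $0<\alpha<1$ this is the Sibuya distribution,
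$$
\mathbb P(D=d)=\frac{\alpha\,\Gamma(d-\alpha)}{\Gamma(1-\alpha)\,d!}\sim\frac{\alpha}{\Gamma(1-\alpha)}\,d^{-1-\alpha}. \tag{1}
$$
For $\alpha=0$ the root is a hub, and for $\alpha=1$ it has degree one.

## 3. The local limits of exchangeable graphs

We consider only growing graphs whose number of vertices tends to infinity almost surely.

**Edge exchangeability.** Let $G_n=(V_n,E_n)$ be formed by the first $n$ steps of a random sequence, where each step adds finitely many edges and $V_n$ is the set of their endpoints. The sequence is *edge exchangeable* if permuting the first $n$ steps does not change their joint law, for every $n$.

**Theorem 3.1.**

(a) *Let $(G_n)_n$ be edge exchangeable, and suppose that $U(G_n)\to P$ in probability, where $P$ may be random. Then $P$ is almost surely sofic and bond stable.*

(b) *Every sofic, bond-stable law $P$ is the almost sure local limit of an edge-exchangeable sequence with iid steps. If $P$ has single-edge steps, the sequence can be taken to add one edge per step. If the index $\alpha$ lies in $(0,1)$, we can also arrange that $|V_n|\sim cn^\alpha$ almost surely, for a constant $c>0$.*

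For single-edge steps and $\alpha\in(0,1)$, the sequence we construct is a graph frequency model with deterministic frequencies.

**Kallenberg exchangeability.** Now let the edges of a simple graph form a symmetric, locally finite, jointly exchangeable point process on $\mathbb R_+^2$. Let $G_t$ consist of the edges in $[0,t]^2$ and their endpoints.

**Theorem 3.2.**

(a) *If $U(G_t)\to P$ in probability as $t\to\infty$, where $P$ may be random, then $P$ is almost surely sofic and site stable.*

(b) *Every sofic, site-stable law is the almost sure local limit of a Kallenberg-exchangeable graph. If the index $\alpha$ lies in $(0,1)$, the graph can be generated by an integrable graphon on $\mathbb R_+^2$, with $|V(G_t)|\sim t^{1+\alpha}$ almost surely.*

Any limit of observed networks is sofic by definition. For data, therefore, stability is the only obstruction to matching all local statistics with an exchangeable model.

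**Motif models.** Both families of limits have a constructive description. Let $B$ be a finite graph, which we call a *motif*. We define a growing random graph $B(s)$, $s\ge0$, in two cases.

- In the *bond case*, set $\kappa=0$. Each step of $B$ is repeated, as a new step, at the points of an independent unit-rate Poisson process.
- In the *site case*, set $\kappa=1$ and take $B$ simple. Each vertex of $B$ produces copies at the points of an independent unit-rate Poisson process, and copies of adjacent vertices are adjacent.

The graph $B(s)$ consists of the copies produced by time $s$, without isolated vertices. For $\alpha\in(0,1)$, define the *motif law* $P_B$ by
$$
P_B(\omega)=\frac{I_\omega(B)}{I(B)},\qquad
I_\omega(B)=\int_0^\infty \frac{\mathbb E N_\omega(B(s))}{s^{1+\alpha+\kappa}}\,ds,\qquad
I(B)=\int_0^\infty \frac{\mathbb E |V(B(s))|}{s^{1+\alpha+\kappa}}\,ds. \tag{2}
$$
It describes a model in which $B$ is repeated infinitely often, at frequencies that follow a power law.

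**Theorem 3.3.** *Let $\alpha\in(0,1)$. In both the bond and the site case, the sofic stable laws of index $\alpha$ are exactly the limits of motif laws of index $\alpha$.*

This theorem is the main step toward the two converses. If a finite graph $H$ is close to a stable law $P$, then its thinnings remain close to $P$ over a long range $p\in[1/K,1]$. Stability makes each doubling of scale contribute equally to (2), so this range contributes an amount of order $\log K$. Smaller scales could still dominate, because $H$ may have vertices of enormous degree. We prevent this by gluing many copies of $H$ along those vertices, which works because $\alpha<1$. Finally, we let the motif change slowly with the frequency, and obtain one model whose limit is exactly $P$.

## 4. Related work and connection between the two symmetries

Representation theorems for edge-exchangeable graphs are due to Crane and Dempsey (2018) and Campbell, Cai and Broderick (2018). The closest earlier study of their range is Janson (2018). He constructs dense, sparse and extremely sparse examples, a power-law example, and a "chameleon" that has every dense graph limit as a subsequential limit. Eriksson (2025) characterizes eventual connectedness and completeness. These works do not classify local limits.

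Kallenberg-exchangeable graphs are represented by *graphexes* (Veitch and Roy, 2015; see also Borgs et al., 2018). Veitch and Roy (2019) showed that they are consistent under vertex sampling, and Borgs et al. (2019) showed that this property characterizes the whole process. We use the first fact in Theorem 3.2(a). The hypothesis of Theorem 3.2(b) is much weaker than sampling consistency, since it concerns only one limiting neighborhood law.

The degree law (1) is familiar. It appears in infinite urn schemes (Karlin, 1967; Gnedin, Hansen and Pitman, 2007), in the Hollywood model of Crane and Dempsey, and in regularly varying graphex models (Caron, Panero and Rousseau, 2023). Fixed points of thinning and conditioning for integer-valued variables were studied by Arratia, Liggett and Williamson (2014). Our results concern the whole neighborhood, where the degrees of adjacent vertices interact. The averaging over scales in Theorem 3.3 is a version of the classical Følner argument, applied to the group of dilations.

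Cai et al. separated edge exchangeability from Kallenberg exchangeability by an example that depends on vertex labels. The theorems above give a comparison in terms of graph structure alone.

**Corollary 4.1.** *A law on simple rooted graphs is the local limit of an edge-exchangeable sequence if and only if it is the local limit of a Kallenberg-exchangeable graph and is supported on trees.*

Thus an edge-exchangeable limit can contain cycles only if it also contains repeated edges or edges that arrive together. Edges between two hubs are not part of the limit, and the corollary does not restrict them.

## 5. Sparsity and power laws in graph frequency models

**Model.** In a graph frequency model, the steps are conditionally iid given a collection $W$ of frequencies on the pairs from a countable vertex set. Either each step is one edge, or the multiplicities of different pairs within a step are conditionally independent and have a finite sum. We make no assumption on the form of $W$. The *binary graph* $\bar G_n=(V_n,\bar E_n)$ is obtained by merging parallel edges.

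**Vertices.** Cai et al. derived their growth rates from an assumption of regular variation. For the vertex count, regular variation is forced as soon as a local limit exists.

**Theorem 5.1.** *Suppose a graph frequency model has an almost sure local limit, with index $\alpha$. Then almost surely $|V_n|\sim n^\alpha\ell(n)$, for a slowly varying function $\ell$ determined by $W$.*

**Sparsity.** Let $F$ be a connected simple graph with at least one edge, and let $\#F(G)$ count the copies of $F$ in $G$. Define
$$
\rho_\alpha(F)=\max\Big\{\sum_{u\in V(F)}x_u:\ x\ge0,\ \ x_u+\alpha x_v\le1\text{ for all ordered pairs of adjacent vertices }u,v\Big\}.
$$
For an edge, a cycle or a clique on $r$ vertices, $\rho_\alpha(F)=r/(1+\alpha)$. At $\alpha=1$ we recover the fractional independence number, which governs subgraph counts in graphs with a given number of edges (Alon, 1981; Friedgut and Kahn, 1998).

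**Theorem 5.2.**

(a) *In any graph frequency model, let $\alpha=\limsup_n \log|V_n|/\log n$. Then almost surely*
$$
\limsup_{n\to\infty}\frac{\log \#F(\bar G_n)}{\log n}\le\alpha\,\rho_\alpha(F).
$$

(b) *Let $P$ be a sofic, bond-stable law with single-edge steps and index $\alpha\in(0,1)$, and let $1\le b\le\rho_\alpha(F)$. There is a graph frequency model with one edge per step such that, almost surely,*
$$
U(G_n)\to P,\qquad |V_n|\sim cn^\alpha,\qquad \#F(\bar G_n)=|V_n|^{b+o(1)}.
$$

Take $F$ to be an edge. When $|V_n|=n^{\alpha+o(1)}$ with $0<\alpha<1$, the possible power laws $|\bar E_n|=|V_n|^{b+o(1)}$ are exactly those with
$$
1\le b\le\frac{2}{1+\alpha}.
$$
Moreover, a dense binary graph requires $2\alpha\le2\alpha/(1+\alpha)$, and hence $|V_n|=n^{o(1)}$. So polynomial vertex growth forces sparsity of the binary graph in every frequency model.

## 6. Examples

Fix $\alpha\in(0,1)$, and let $D$ have the law (1).

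**Example 6.1 (Stars).** Give the root $D$ edges, and send each independently to hub $j$ with probability $\pi_j$. This is the neighborhood suggested by product frequencies $w_iw_j$, with $\pi_j\propto w_j$. The law is bond stable. To see that it is sofic, truncate $D$ and $\pi$ and attach many independent roots to the same hubs.

**Example 6.2 (Cliques).** A clique on $D+1$ vertices is sofic and site stable. It is a Kallenberg-exchangeable limit. By Corollary 4.1, as a simple graph it is not an edge-exchangeable limit.

**Example 6.3 (Trees).** Mix the Poisson$(s)$ Galton–Watson tree over the measure $s^{-1-\alpha}ds$, discard the isolated root, and normalize. The result is stable in both senses. It is also *unimodular*, meaning that it satisfies the mass transport principle of Aldous and Lyons (2007). Unimodular random trees are sofic (Benjamini, Lyons and Schramm, 2015), so this law is a limit under both symmetries.

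The last construction extends to other geometries. Let $(\Lambda,o)$ be a unimodular random connected simple graph with degrees between $1$ and a constant $\Delta$, such as the lattice $\mathbb Z^d$. Replace each edge by an independent Poisson$(s)$ number of parallel edges, each its own step. Mix over $s^{-1-\alpha}ds$, discard the isolated root, and normalize. Call the resulting law $P_\Lambda$.

**Proposition 6.4.** *The law $P_\Lambda$ is unimodular and bond stable. It is the local limit of an edge-exchangeable sequence if and only if $\Lambda$ is sofic.*

There are unimodular random graphs of bounded degree that are not sofic (Bowen, Chapman, Lubotzky and Vidick, 2024; Bowen, Chapman and Vidick, 2024). So soficity cannot be weakened to unimodularity in Theorem 3.1, for any $\alpha\in(0,1)$.

## 7. Conclusions

We have identified the local limits of the two main classes of sparse exchangeable graphs. Among limits of finite graphs, they are the laws stable under bond thinning and under site thinning, respectively. For graph frequency models, we have also found the sharp growth exponent of every connected subgraph count.

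The models that we construct for $0<\alpha<1$ are disjoint unions of finite motifs. It remains to determine which global structures, such as giant components and cores of hubs, can accompany a given local limit. It would also be useful to turn the stability identity into a calibrated goodness-of-fit test, and to develop inference for priors on motifs.

## Appendix A. Overview

Appendix B.1 collects elementary facts about views, and Appendix B.2 proves that exchangeability implies stability. The converses take three steps. Lemma B.3 approximates a stable law by motif laws, Lemma B.4 combines the motifs into one model, and Appendix B.5 treats the indices $0$ and $1$. Appendix B.6 proves Corollary 4.1 and Proposition 6.4. Appendix B.7 proves the results of Section 5.

## Appendix B. Proofs

### B.1. Preliminaries

**Notation.** We write $\Theta_p$ for $T_p$ in the bond case and for $S_p$ in the site case. In both cases $\Theta_p\Theta_q=\Theta_{pq}$. The size $|B|$ of a finite graph is its number of vertices plus its number of edges. Constants $C$ may change from line to line, and $C_\omega$ depends only on the view $\omega$ and on $\alpha$.

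**Useful facts.**

**(F1)** If $\liminf_n P_n(\omega)\ge P(\omega)$ for every $\omega$, then $P_n\to P$, and the laws of the $k$-views converge in total variation for each $k$. This is Scheffé's lemma.

**(F2)** Suppose we modify a rooted graph while preserving the edges at explored vertices and their partition into steps. Suppose also that no vertex of the $k$-view has its degree lowered from above $k$ to at most $k$. Then the $k$-view is unchanged. Indeed, by induction on path length, the same vertices are explored.

**(F3)** In any graph, a given vertex is explored by at most $C_\omega$ roots with view $\omega$. Indeed, each such root is reached from the vertex by a path of length less than $k$ whose vertices have at most $|E(\omega)|$ edges each.

**Lemma B.1.** *The map $p\mapsto\Theta_pP(\omega)$ is continuous on $(0,1]$. If $P_n\to P$, then $\Theta_pP_n\to\Theta_pP$.*

*Proof.* Let $\omega$ be a $k$-view, and let $f(G,o)$ be the probability that the thinning of $(G,o)$ has view $\omega$. Let $R$ be the finite set of non-hubs joined to $o$ by a hub-free path of length less than $k$. The thinned view depends only on which edges at $R$ survive. So $f(G,o)$ is a polynomial in $p$, and the first claim follows by dominated convergence.

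Let $Z$ be the finite set of hubs that are equal to $o$ or adjacent to $R$. Let $K>k$ exceed all degrees in $R$, and let $(G',o')$ have the same $K$-view as $(G,o)$. The edges at $R$ and their partition are then the same in both graphs, and each vertex of $Z$ has degree greater than $K$ in $G'$. Use the same thinning decisions on the common view. The thinned $k$-views agree unless some vertex of $Z$ is left with degree at most $k$ in $G'$. Hence
$$
|f(G',o')-f(G,o)|\le |Z|\,\mathbb P(\mathrm{Binom}(K,p)\le k),
$$
which tends to zero as $K\to\infty$.

Let $f_K^+$ and $f_K^-$ be the supremum and infimum of $f$ over graphs with a given $K$-view. We have shown that $f_K^\pm\to f$ pointwise. By (F1), $\int f_K^\pm\,dP_n\to\int f_K^\pm\,dP$. Letting $K\to\infty$ proves the second claim. ∎

**Lemma B.2.** *A sofic law with single-edge steps is a limit of finite graphs with single-edge steps. A sofic law on simple graphs with $D<\infty$ almost surely is a limit of finite simple graphs.*

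*Proof.* Let $U(H_n)\to P$, and split every step of $H_n$ into single edges. By (F2), each root whose view had single-edge steps keeps its view. Now (F1) gives the first claim.

Under the second hypothesis, the set $Y_n$ of vertices incident to parallel edges has size $o(|V(H_n)|)$. Merge parallel edges. By (F2), a root with a simple $k$-view $\omega$ keeps it unless the view contains a vertex $z\in Y_n$ with at most $k$ distinct neighbors. In that case the root is $z$ or explores a neighbor of $z$. By (F3), there are at most $(1+kC_\omega)|Y_n|$ such roots, and (F1) applies again. ∎

### B.2. Exchangeability implies stability

*Proof of Theorems 3.1(a) and 3.2(a).* We begin with the bond case. Fix $p\in(0,1)$ and a nontrivial view $\omega$. Keep each of the $n$ steps independently with probability $p$. Let $M$ be the number kept, and let $G_n'$ be the graph they form.

By exchangeability, $(G_n',G_n)$ has the same law as $(G_M,G_n)$, up to isomorphism. The variable $M$ is independent of the sequence and tends to infinity in probability. Hence $U(G_n')(\omega)-U(G_n)(\omega)\to0$ in probability. Multiplying by $|V(G_n')|/|V_n|\le1$ gives
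$$
\frac{N_\omega(G_n')}{|V_n|}-\frac{|V(G_n')|}{|V_n|}\,U(G_n)(\omega)\longrightarrow0\quad\text{in }L^1 .
$$
Here we ignore the event that a graph is empty, whose probability tends to zero. Taking the conditional expectation given $G_n$, we obtain
$$
\Theta_pU(G_n)(\omega)-c_n(p)\,U(G_n)(\omega)\longrightarrow0\quad\text{in }L^1, \tag{3}
$$
where $c_n(p)$ is the probability under $\Theta_pU(G_n)$ that the root is not isolated.

In the site case, the labels of the vertices of $G_t$ are iid uniform on $[0,t]$ given the unlabeled graph (Veitch and Roy, 2019, Section 3). Let $G_t'$ be obtained by keeping each vertex with probability $p$ and deleting isolated vertices. Then $(G_t',G_t)$ has the same law as $(G_{pt},G_t)$. The argument above again gives (3), after we cancel the factor $p$ for keeping the root.

Pass to a subsequence along which $U(G_n)\to P$ almost surely, and along which (3) holds almost surely for all nontrivial $\omega$ and rational $p$. Then $P$ is almost surely sofic. By Lemma B.1, almost surely,
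$$
\Theta_pP(\omega)=c(p)P(\omega),\qquad c(p)=1-\int(1-p)^D\,dP,
$$
first for rational $p$ and then, by continuity, for all $p$. Thus $\Theta_pP$ is a mixture of $P$, with weight $c(p)$, and the isolated root. The semigroup property gives $c(pq)=c(p)c(q)$. Since $c$ is continuous and $p\le c(p)\le1$, we have $c(p)=p^\alpha$ for some $\alpha\in[0,1]$. ∎

### B.3. Motif moments

In this subsection and the next, $\alpha\in(0,1)$. Put
$$
\varphi_{B,\omega}(s)=s^{-\kappa}\,\mathbb EN_\omega(B(s)),\qquad \varphi_B(s)=s^{-\kappa}\,\mathbb E|V(B(s))|.
$$
In both cases,
$$
\varphi_{B,\omega}(s)\le\varphi_B(s)=\sum_{v\in V(B)}\big(1-e^{-sd(v)}\big)\le2|B|\min(1,s), \tag{4}
$$
and therefore
$$
I(B)=\frac{\Gamma(1-\alpha)}{\alpha}\sum_{v\in V(B)}d(v)^\alpha\ \ge1. \tag{5}
$$

We next compare Poisson sampling with thinning. With $p(s)=1-e^{-s}$, we claim that every nontrivial view $\omega$ satisfies
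$$
\varphi_{B,\omega}(s)\ge e^{-C_\omega s}\sum_{o\in V(B)}\mathbb P\big(\Theta_{p(s)}(B,o)\text{ has view }\omega\big). \tag{6}
$$
In the bond case, the steps that appear at least once form a $p(s)$-thinning of $B$. Given this thinning, each of them appears exactly once with probability $s/(e^s-1)\ge e^{-s}$, independently. If the thinning has view $\omega$ at $o$ and no step of that view is repeated, then $B(s)$ has view $\omega$ at $o$, by (F2).

In the site case, require $o$ to have exactly one copy, which has probability $se^{-s}$. The other vertices that have a copy form a $p(s)$-thinning. Require each of those in the view to have exactly one copy, and apply (F2) in the same way. This proves (6).

**Lemma B.3.** *If $P$ is sofic and stable with index $\alpha$, there are motifs $B_K$ with $P_{B_K}\to P$. If $P$ has single-edge steps, the motifs can be taken to have single-edge steps.*

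*Proof.* Enumerate the nontrivial views as $\omega_1,\omega_2,\dots$. Take a sequence of finite graphs converging to $P$. By Lemma B.2, we may take them simple in the site case, and with single-edge steps if $P$ has single-edge steps.

Fix $K\ge2$. For a graph $H$ in the sequence, write $N=|V(H)|$ and $X=\{v:d(v)>K\}$. By (1), (F1), Lemma B.1 and dominated convergence, we can choose $H$ so that
$$
\frac{|X|}{N}\le CK^{-\alpha},\qquad \frac1N\sum_{v\notin X}d(v)^\alpha\le\mathbb E(D^\alpha;D\le K)+1, \tag{7}
$$
where $C$ depends only on $\alpha$, and so that
$$
\int_{1/K}^1\big|\Theta_{p(s)}U(H)(\omega)-p(s)^\alpha P(\omega)\big|\,\frac{ds}{s^{1+\alpha}}\le1\qquad\text{for }\omega\in\{\omega_1,\dots,\omega_K\}. \tag{8}
$$

Form $B_K$ from $m$ disjoint copies of $H$ by identifying, for each $v\in X$, the $m$ copies of $v$. Steps from different copies remain distinct. In the site case, merge the parallel edges created within $X$. A vertex $v\in X$ now has degree at most $m\,d_H(v)$. Since $\alpha<1$, we can choose $m$ so large that
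$$
m^\alpha\sum_{v\in X}d_H(v)^\alpha\le mN.
$$
Then (5), (7) and (1) give
$$
\frac{I(B_K)}{mN}\le\frac{\Gamma(1-\alpha)}{\alpha}\big(\mathbb E(D^\alpha;D\le K)+2\big)=(1+o(1))\log K. \tag{9}
$$

We now bound $I_\omega(B_K)$ from below. A thinning of $B_K$ restricts to a thinning of each copy of $H$. Suppose that a root $o\notin X$ has view $\omega$ in its thinned copy, and explores no vertex of $X$ there. By (F2), it has view $\omega$ in the thinning of $B_K$.

For each vertex $z$ of $H$, fact (F3) gives
$$
\sum_{o\in V(H)}\mathbb P\big(\Theta_p(H,o)\text{ has view }\omega\text{ and explores }z\big)\le C_\omega .
$$
This is immediate in the bond case. In the site case, thin all the vertices, including the root. The sum is $p^{-1}$ times the expected number of retained roots with the stated property. That number is at most $C_\omega$, and it is zero unless $z$ is retained, which has probability $p$.

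Summing over $z\in X$ and over the $m$ copies, and using (7), we find for every $p$ that
$$
\sum_{o\in V(B_K)}\mathbb P\big(\Theta_p(B_K,o)\text{ has view }\omega\big)\ge mN\big(\Theta_pU(H)(\omega)-C_\omega K^{-\alpha}\big).
$$
Insert this bound in (6) and integrate over $[1/K,1]$. We have $K^{-\alpha}\int_{1/K}^1s^{-1-\alpha}ds\le1/\alpha$ and $p(s)\ge se^{-s}$. Together with (8), this gives, for fixed $\omega$ and all large $K$,
$$
\frac{I_\omega(B_K)}{mN}\ge P(\omega)\int_{1/K}^1e^{-C_\omega s}\,\frac{ds}{s}-C_\omega\ge P(\omega)\log K-C_\omega .
$$
Dividing by (9) gives $\liminf_KP_{B_K}(\omega)\ge P(\omega)$, and (F1) completes the proof. ∎

### B.4. Asymptotics

**Lemma B.4.** *Suppose that $P_{B_j}\to P$. There are deterministic indices $j(i)$ and scales $x_i\ge1$, for $i\in\mathbb N$, with the following properties. First,*
$$
\sum_i|B_{j(i)}|^r\,x_i^{-\gamma-\kappa}<\infty\qquad\text{for all }r\ge0\text{ and }\gamma>\alpha. \tag{10}
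$$
*Second, the disjoint union $G(t)$ of independent processes $B_{j(i)}(t/x_i)$ almost surely satisfies $|V(G(t))|\sim t^{\alpha+\kappa}$ and $U(G(t))\to P$.*

*Proof.* We choose the pairs $(j(i),x_i)$ at random and show that all conclusions hold almost surely. Fubini's theorem then provides a deterministic choice.

Let $L(x)=\log(ex)$ and $J(x)=g(\log L(x))$, where $g:[0,\infty)\to[1,\infty)$ is nondecreasing, unbounded and $1$-Lipschitz. Choose $g$ to grow so slowly that $|B_j|\le CL(x)$ whenever $j<J(x)+1$. The functions
$$
\chi_j(x)=\big(1-|J(x)-j|\big)_+,\qquad j\ge1,
$$
sum to one. Let the pairs $(j(i),x_i)$ form a Poisson process on $\mathbb N\times[1,\infty)$ with intensity
$$
I(B_j)^{-1}\chi_j(x)\,x^{\alpha+\kappa-1}\,dx .
$$
The mean of the sum in (10) is at most $C\int_1^\infty L(x)^rx^{\alpha-\gamma-1}dx<\infty$. So (10) holds almost surely.

*Means.* Let $t$ be large and let $R=\exp(\sqrt{\log t})$. Call $[t/R,tR]$ the *window* at time $t$. By Campbell's theorem and (4), the expected number of vertices of $G(t)$ that come from scales outside the window is at most
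$$
Ct^\kappa\int_{[1,\infty)\setminus[t/R,\,tR]}L(x)\min(1,t/x)\,x^{\alpha-1}dx
\le Ct^{\alpha+\kappa}(R^{-\alpha}+R^{\alpha-1})\log t=o(t^{\alpha+\kappa}).
$$
After the substitution $s=t/x$, the expected number of vertices with view $\omega$ that come from the window is
$$
t^{\alpha+\kappa}\sum_j\frac1{I(B_j)}\int_{1/R}^R\chi_j(t/s)\,\varphi_{B_j,\omega}(s)\,\frac{ds}{s^{1+\alpha}}. \tag{11}
$$
We have $J(x)-J(t)\to0$ uniformly on the window. So at most three indices $j$ contribute, they tend to infinity with $t$, and they satisfy $|B_j|\le C\log t$. Replacing $\chi_j(t/s)$ by $\chi_j(t)$ changes the sum by $o(1)$. By (4), so does extending the integrals to $(0,\infty)$. The sum in (11) is therefore
$$
\sum_j\chi_j(t)P_{B_j}(\omega)+o(1)=P(\omega)+o(1).
$$
The same computation with $\varphi_{B_j}$ gives $\mathbb E|V(G(t))|\sim t^{\alpha+\kappa}$.

*Variances.* In the bond case, $\mathbb E|V(B(s))|^2\le2|B|^2\min(1,s)$. In the site case, $|V(B(s))|\le Y\mathbf 1(Y\ge2)$, where $Y$ is Poisson with mean $s|V(B)|$. Hence in that case $\mathbb E|V(B(s))|^2\le2\,\mathbb EY(Y-1)\le2|B|^2s^2$.

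Consider a count of vertices of $G(t)$ in which the contribution of each motif depends only on its index, its scale and its own Poisson processes. By Campbell's theorem, the variance of the count is at most the integral of the above second moments against the intensity. This is $O(t^\alpha\log^2t)$ in the bond case and $O(t^2)$ in the site case. In either case, the count divided by $t^{\alpha+\kappa}$ has variance
$$
O(t^{-\alpha}\log^2t). \tag{12}
$$

*Almost sure convergence.* Let $t_m=m^{2/\alpha}$, so that (12) is summable along $(t_m)_m$. Chebyshev's inequality and the Borel–Cantelli lemma give $|V(G(t_m))|\sim t_m^{\alpha+\kappa}$ almost surely. By monotonicity, the same holds along all $t$.

Let $N_m^*$ count the vertices with view $\omega$ at time $t_m$ whose motif has its scale in the window at $t_m$ and receives no Poisson point during $(t_m,t_{m+1}]$. The last event is independent of the state at time $t_m$. Its probability is at least
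$$
\exp\Big(-C(\log t_m)\,e^{\sqrt{\log t_m}}\;\frac{t_{m+1}-t_m}{t_m}\Big)=\exp\big(-m^{-1+o(1)}\big)\longrightarrow1 .
$$
Thus $\mathbb EN_m^*/t_m^{\alpha+\kappa}\to P(\omega)$ by (11), and $N_m^*/t_m^{\alpha+\kappa}\to P(\omega)$ almost surely by (12). Since $N_\omega(G(t))\ge N_m^*$ for $t\in[t_m,t_{m+1}]$, we obtain $\liminf_tU(G(t))(\omega)\ge P(\omega)$. Fact (F1) completes the proof. ∎

*Proof of Theorem 3.3.* One inclusion is Lemma B.3. For the other, a limit of motif laws is sofic by Lemma B.4. Keeping each step of $B(s)$ with probability $p$, or each vertex in the site case, produces a copy of $B(ps)$. Hence
$$
I(B)\,\Theta_pP_B(\omega)=\int_0^\infty\varphi_{B,\omega}(ps)\,\frac{ds}{s^{1+\alpha}}=p^\alpha I_\omega(B).
$$
So motif laws are stable with index $\alpha$. By Lemma B.1, so are their limits. ∎

*Proof of Theorems 3.1(b) and 3.2(b) for $0<\alpha<1$.* Apply Lemmas B.3 and B.4.

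In the bond case, each step of the $i$th motif arrives at rate $1/x_i$. The total rate $\lambda$ is finite, by (10) with $\gamma=1$. The successive steps of $G(t)$ are therefore iid, and the $n$th arrives at a time asymptotic to $n/\lambda$. They form the required sequence. If the motifs have single-edge steps, this is a graph frequency model with one edge per step.

In the site case, give each vertex of the $i$th motif its own interval of length $1/x_i$ in $\mathbb R_+$. Define a graphon to be $1$ on products of intervals that belong to adjacent vertices, and $0$ elsewhere. It is integrable, by (10) with $\gamma=1$. The Kallenberg-exchangeable graph that it generates is $G(t)$. ∎

### B.5. The indices 0 and 1

**Index 0.** The only law is the one whose root is a hub. In the site case, use the graphon $\mathbf 1_{[0,1]^2}$, which generates complete graphs.

In the bond case, use disjoint edges with frequencies $2^{-i}$. Fix $k$. By the Borel–Cantelli lemma, for all large $i$, edge $i$ has not appeared by step $2^i/i^2$ and has appeared more than $k$ times by step $i^22^i$. So after $n$ steps there are about $\log_2n$ distinct edges, and only $O(\log\log n)$ of them have multiplicity at most $k$.

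**Index 1.** Here $D=1$. Let $U(H_j)\to P$, and let $X_j$ be the set of vertices of $H_j$ of degree at least two. Then $|X_j|=o(|V(H_j)|)$, and we may assume that $X_j\neq V(H_j)$. By (F3), if $P(\omega)>0$, then every explored vertex of $\omega$ has degree one. All edges of such a view lie in one step.

If $P$ has single-edge steps, it is therefore a mixture of an isolated edge and an edge from the root to a hub. In the bond case, let each step join two new vertices with probability $a$, and otherwise join a new vertex to one fixed vertex. New vertices receive iid uniform labels, so the steps are iid. The limiting weight of the isolated edge is $2a/(1+a)$, which takes every value in $[0,1]$.

In the site case, use a graphex with isolated-edge intensity $a$, star function $(1-a)\mathbf 1_{[0,1]}$ and zero graphon. The numbers of isolated edges and of leaves of stars grow as fixed positive multiples of $at^2$ and $(1-a)t^2$. There are only $O(t)$ centers, so only $O(t)$ leaves have a center of degree at most $k$. Again every mixture occurs.

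It remains to treat general steps in the bond case. Take permanent vertices $h_0,h_1,\dots$, and draw iid steps of two kinds.

- With probability proportional to $2^{-i}$, for $i\ge1$, the step is the *auxiliary* edge $h_0h_i$.
- With probability proportional to $q_j\in(0,2^{-j}]$, the step has *type $j$*. It consists of $\lceil1/q_j\rceil$ copies of $H_j$. In each copy, $X_j$ is identified with $\{h_1,\dots,h_{|X_j|}\}$ and all other vertices are new.

Choose $q_j$ so small that, with probability at least $1-2^{-j}$, each of $h_1,\dots,h_{|X_j|}$ lies in $j$ auxiliary steps before type $j$ first occurs. Fix $k$. By the Borel–Cantelli lemma and the strong law, for all large $n$, every permanent vertex used so far by a step of any type $j$ lies in more than $k$ auxiliary steps. Then, by (F2), a new vertex has $k$-view $\omega$ whenever its original in $H_j$ does and $P(\omega)>0$.

The number of new vertices per step has infinite mean, so $|V_n|/n\to\infty$ almost surely. The permanent vertices, and the new vertices of any fixed finite set of types, number only $O(n)$. Hence
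$$
\liminf_nU(G_n)(\omega)\ge\lim_jU(H_j)(\omega)=P(\omega).
$$
By (F1), this completes the proofs of Theorems 3.1 and 3.2. ∎

### B.6. Trees and soficity

*Proof of Corollary 4.1.* On a rooted tree, pair each vertex other than the root with the edge to its parent. This shows that $T_p$ and $S_p$ act identically on laws supported on trees. By Theorems 3.1 and 3.2, it suffices to show that a simple bond-stable law $P$ is supported on trees.

Let $\omega$ be a $k$-view that contains a cycle. Fix a simple rooted graph, and consider the outcomes of thinning on the finitely many edges that can affect the $k$-view. For each outcome with view $\omega$, choose a breadth-first spanning tree of the view in which unexplored vertices are leaves. Then delete one edge $e$ of the view that lies outside this tree.

In the new outcome the root is not isolated, and both ends of $e$ are still in the $k$-view. A simple $k$-view has at most $(k+1)^k$ vertices, so each new outcome arises from at most $(k+1)^{2k}$ old ones. The old outcome has $p/(1-p)$ times the probability of the new one. Averaging over $P$, we obtain
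$$
p^\alpha P(\omega)=T_pP(\omega)\le(k+1)^{2k}\,\frac{p}{1-p}\;p^\alpha .
$$
Letting $p\to0$ gives $P(\omega)=0$. ∎

*Proof of Proposition 6.4.* The mass transport principle is preserved by adding iid edge marks, passing to the cluster of the root, discarding singleton clusters, and mixing. So $P_\Lambda$ is unimodular. Stability follows from the substitution $s\mapsto ps$, as for motif laws.

Suppose that $\Lambda$ is sofic. It is then a limit of finite simple graphs $B_j$. We may assume that their degrees are at most $\Delta$, by deleting the edges at vertices of larger degree. Dominated convergence, with the bound $\min(1,\Delta s)s^{-1-\alpha}$, gives $P_{B_j}\to P_\Lambda$. Theorems 3.3 and 3.1 show that $P_\Lambda$ is an edge-exchangeable limit.

Conversely, suppose that $U(H_n)\to P_\Lambda$, and fix an integer $M$. Join two vertices of $H_n$ by a simple edge when they share at least $M$ parallel edges, and delete isolated vertices. This operation is local, so the resulting graphs converge to a sofic law $Q_M$.

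After the substitution $s=Mu$, the law $Q_M$ has the following description. Perform bond percolation on $\Lambda$ with parameter
$$
\pi_M(u)=\mathbb P(\mathrm{Poisson}(Mu)\ge M),
$$
mix over $u^{-1-\alpha}du$, discard the isolated root, and normalize. We have $\pi_M(u)\le\min(1,u)$, and $\pi_M(u)\to\mathbf 1(u>1)$ for $u\ne1$. By dominated convergence, $Q_M$ tends to the law of $\Lambda$. Hence $\Lambda$ is sofic. ∎

### B.7. Growth rates

We condition on $W$ throughout. Let $q_v$ be the probability that a step contains an edge at $v$, and put
$$
m(x)=\sum_v\big(1-(1-q_v)^x\big).
$$
Then $m(n)=\mathbb E|V_n|$. The function $m$ is finite, increasing, concave and unbounded, with $m(0)=0$. For one edge per step, results of the following kind appear in Janson (2018).

**Lemma B.5.** *In a graph frequency model, $\operatorname{Var}|V_n|\le2m(n)$, and $|V_n|\sim m(n)$ almost surely.*

*Proof.* The count $Z=|V_n|$ is a function of independent units: the $n$ steps in the single-edge model, and the multiplicities of the pairs in the other model. Let $Z_i$ be the count after deleting unit $i$. Then $0\le Z-Z_i\le2$. Each vertex is lost under at most one deletion, so $\sum_i(Z-Z_i)\le Z$. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) gives
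$$
\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2\le2\,\mathbb EZ.
$$
Let $n_k$ be the first $n$ with $m(n)\ge k^2$. The increments of $m$ are bounded, so $m(n_k)\sim k^2$. Chebyshev's inequality, the Borel–Cantelli lemma and monotonicity finish the proof. ∎

*Proof of Theorem 5.1.* The index $\alpha$ is the limiting fraction of vertices of degree one. By the Hewitt–Savage law, it is constant given $W$. Let $M\sim\mathrm{Binom}(n,p)$ be independent of the sequence. In the notation of Appendix B.2,
$$
\mathbb E\big(|V_M|/|V_n|\big)=\mathbb Ec_n(p)\longrightarrow p^\alpha .
$$
Concavity gives $m(M)/m(pn)\to1$ in probability. By Lemma B.5, the bounded difference $|V_M|/|V_n|-m(pn)/m(n)$ then tends to zero in probability. So $m(pn)/m(n)\to p^\alpha$ for every $p\in(0,1)$, and concavity extends this limit from integer to real arguments. Thus $m$ is regularly varying with index $\alpha$, and Lemma B.5 applies. ∎

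The next inequality uses the entropy method of Friedgut and Kahn (1998). Its use with norms of degree sequences appears in Abo Khamis et al. (2024).

**Lemma B.6.** *Let $G$ be a finite simple graph, let $\gamma\in(0,1]$, and let $Q=\sum_vd(v)^\gamma$. Then $\#F(G)\le Q^{\rho_\gamma(F)}$.*

*Proof.* We may assume that $G$ contains $F$. Let $(Y_u)_{u\in V(F)}$ be a uniformly random homomorphism from $F$ to $G$, and write $h$ for entropy. For adjacent $u,v$, let $\pi_u$ be the law of $Y_u$. Jensen's inequality gives
$$
(1-\gamma)h(Y_u)+\gamma h(Y_u,Y_v)=h(Y_u)+\gamma h(Y_v\mid Y_u)\le\mathbb E\log\frac{d(Y_u)^\gamma}{\pi_u(Y_u)}\le\log Q .
$$
Order $V(F)$, and let $y_u$ be the entropy of $Y_u$ given the earlier variables. Then $y_u\le h(Y_u)$ and $y_u+y_v\le h(Y_u,Y_v)$, so $y_u+\gamma y_v\le\log Q$. The logarithm of the number of homomorphisms is $\sum_uy_u$, which is therefore at most $\rho_\gamma(F)\log Q$. ∎

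We use one more observation. If $A(t)$ is nonnegative and nondecreasing, with $\mathbb EA(t)=O(t^\gamma)$, then
$$
A(t)=O(t^\gamma\log^2t)\quad\text{almost surely}. \tag{13}
$$
This follows from Markov's inequality and the Borel–Cantelli lemma along powers of two.

*Proof of Theorem 5.2(a).* By Lemma B.5, $\alpha=\limsup_n\log m(n)/\log n\le1$. Let $r_v$ be the expected number of distinct neighbors of $v$ in one step. In the single-edge model, $r_v=q_v$. In the other model, steps are finite, so $\sum_vr_v<\infty$ by the second Borel–Cantelli lemma. Also $q_v\ge1-e^{-r_v}$. In both cases, $r_v\le Cq_v$.

Take $\gamma\in(\alpha,1]$, or $\gamma=1$ if $\alpha=1$. We have $\sum_vq_v<\infty$, and at most $m(n)/(1-e^{-1})$ vertices have $q_v\ge1/n$. It follows that $\sum_vq_v^\gamma<\infty$. By Jensen's inequality, the degrees $\bar d_n(v)$ in $\bar G_n$ satisfy
$$
\mathbb E\sum_v\bar d_n(v)^\gamma\le\sum_v(nr_v)^\gamma=O(n^\gamma).
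$$
By (13) and Lemma B.6, the limit superior in the theorem is at most $\gamma\rho_\gamma(F)\le\gamma\rho_\alpha(F)$. Now let $\gamma\downarrow\alpha$. ∎

*Proof of Theorem 5.2(b).* Start from the process $G(t)$ given by Lemmas B.3 and B.4. Since $F$ is connected, each copy of $F$ lies in one motif. For every $\gamma\in(\alpha,1]$, the expected number of copies in the binary graph is, by (10), at most
$$
C\sum_i|B_{j(i)}|^{|V(F)|}\big(|B_{j(i)}|\,t/x_i\big)^\gamma=O(t^\gamma).
$$
By (13), this part contains at most $t^{\alpha+o(1)}$ copies. We add a disjoint part that has $o(t^\alpha)$ vertices and $t^{\alpha b+o(1)}$ copies.

Let $(y_u)_u$ attain the maximum that defines $\rho_\alpha(F)$, and put $\theta=b/\rho_\alpha(F)\le1$. For all large $i$, let $N_i=2^{\alpha i}/i^2$. Form $F_i$ by replacing each vertex $u$ of $F$ by $\lceil N_i^{\theta y_u}\rceil$ vertices, and each edge by a complete bipartite graph. Each edge of $F_i$ arrives at rate $2^{-i}$. Feasibility of $y$ gives
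$$
\sum_{v\in V(F_i)}d(v)^\alpha\le CN_i .
$$
In particular, $F_i$ has at most $(CN_i)^{1/\alpha}=O(2^ii^{-2/\alpha})$ edges, so the total added rate is finite.

The expected number of vertices of $F_i$ present at time $t$, divided by $t^\alpha$, is at most
$$
t^{-\alpha}\sum_{v\in V(F_i)}\min\big(1,t2^{-i}d(v)\big)\le Ci^{-2}.
$$
It also tends to zero for each $i$. So the added part has $o(t^\alpha)$ vertices in expectation. The variance bound of Lemma B.5 holds in continuous time with the same proof. Chebyshev's inequality along powers of two, and monotonicity, then give $o(t^\alpha)$ vertices almost surely. The local limit and the vertex asymptotics are therefore unchanged.

For every homomorphism $\psi:F\to F$, the vector $y\circ\psi$ is feasible. Hence $N_i^b\le\#F(F_i)\le CN_i^b$. Let $e$ be the number of edges of $F$. Each edge $uv$ satisfies $y_u+y_v\le2/(1+\alpha)$, so $\alpha b\le2\alpha e/(1+\alpha)<e$. The expected number of added copies at time $t$ is thus at most
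$$
C\sum_i2^{\alpha bi}\min(1,t2^{-i})^e=O(t^{\alpha b}),
$$
and (13) gives the required upper bound.

For the lower bound, the probability that some edge of $F_i$ is missing at time $i^22^i$ is at most $C2^i\exp(-i^2)$. This is summable, so almost surely there are at least $t^{\alpha b-o(1)}$ copies at time $t$. Passing from continuous time to steps, as in Appendix B.4, completes the proof. ∎
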